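# Polynomial Optimization: The Limits of Monotonic Bounding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tuy's successive incumbent transcending (SIT) algorithm bounds a polynomial constraint on a box by writing it as a difference of two increasing functions. We determine how much can be gained by choosing this decomposition freely on each box. For normalized constraints of fixed degree $d\ge2$ in $n$ variables, with $n$ large and tolerance $2^{-n}\le\varepsilon\le1/2$, the worst-case number of iterations under the best choice is
$$\Big[\Theta\big(\varepsilon^{-1}+\varepsilon^{-1/d}(\ln n)^{1-1/d}\big)\Big]^n .$$
At fixed tolerance, therefore, no choice gives a worst-case count of $2^{O(n)}$, although elementary Lipschitz bounds do. For quadratic constraints the optimal order is attained by explicit increasing polynomials of degree at most $\lceil\ln n\rceil$, obtained from one semidefinite program per box. Their degree has to grow: with decompositions of fixed degree $D\ge2$ and fixed $\varepsilon$, the best worst-case count for quadratic constraints is $n^{\Theta(n/D)}$.

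**Key words:** *polynomial global optimization, monotonic optimization, d.m. decomposition, successive incumbent transcending algorithm, lower bounds.*

**Mathematics Subject Classification:** *90C26, 90C57, 90C60, 65K05*

## 1 Introduction

Monotonic optimization [13] applies to polynomial programs because every polynomial is, on a box, a difference of two increasing functions (a d.m. function). After rescaling, the problem studied by Tuy in [14] reads
$$\min\{f(x)\mid g_j(x)\ge0\ \text{ for all } j,\ \ x\in[-1,1]^n\},\tag{Q}$$
where $f$ is an increasing polynomial and the $g_j$ are finitely many polynomials. We denote by $\mathcal Q(n,d)$ the class of these problems with $\deg g_j\le d$ and $|f|,|g_j|\le1$ on the cube.

The SIT algorithm of [14] finds an essential $\varepsilon$-optimal solution of (Q) in finitely many steps. Both its bounds and its box reductions rest on one inequality. If $g=u-v$ with $u,v$ increasing on $[p,q]$, then
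$$g(x)\le u(q)-v(p)\qquad (x\in[p,q]).\tag{1}$$
In [14] the box lies in $\mathbb R^n_+$, and $u,v$ are obtained by sorting the monomials of $g$ by sign. This choice can be very wasteful, and any other may be substituted for it. The question is how far the algorithm can be improved in this way.

That the representation matters is well recognized. Matthiesen et al. [8] compare representations in the wider setting of mixed monotonic programming. Tahir [12] constructs polynomial decomposition functions and compares their tightness on examples. Ahmadi and Hall [1] optimize over d.c. decompositions of polynomials, and Bérczi et al. [4] study the size of monotonic decompositions of submodular set functions. The usual counts of boxes in branch and bound [5], [15] take the order and the prefactor of the bounding error as given. We know of no earlier lower bound, superexponential in the dimension, that holds for all d.m. decompositions.

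In the present paper we fix $d\ge2$ and allow a new decomposition on every box. Put
$$\Phi=\frac1\varepsilon+\left(\frac{(\ln n)^{d-1}}{\varepsilon}\right)^{1/d}.\tag{2}$$
We show that $(C\Phi)^n$ iterations suffice on $\mathcal Q(n,d)$. For large $n$ and $2^{-n}\le\varepsilon\le1/2$, we construct a regular problem on which $(c\Phi)^n$ iterations are necessary, whatever the decompositions and the branching rule.

For $d\ge3$ the upper bound only asserts that good decompositions exist. For $d=2$ we give them by a formula, as polynomials of degree about $\ln n$. We also prove that no fixed degree can replace this: degree $D$ forces $(cn^{1/(24D)})^n$ iterations on a problem with two quadratic constraints.

Section 2 describes the algorithm and the best bound of type (1). Section 3 constructs the decompositions and proves the upper bounds (Proposition 1). Section 4 gives the lower bound for arbitrary decompositions (Proposition 2), and Section 5 the lower bound for decompositions of fixed degree (Proposition 3).

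Throughout, $n\ge3$ and $0<\varepsilon\le1/2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, except in Section 5, where they depend only on $D$. The vector of ones is $\mathbf 1$.

## 2 Monotonic Bounds and the SIT Algorithm

A *decomposition* of a polynomial $g$ on a box $M=[p,q]$ is a pair of continuous functions $u,v$, increasing on $M$, with $g=u-v$ there. It has *degree at most $D$* if $u,v$ are polynomials of degree at most $D$. Their coefficients may have either sign, and $D=\infty$ means no restriction. The *spread* of a decomposition is $(u+v)(q)-(u+v)(p)$.

Let $V_D(g;M)$ be the infimum of the spread, and $\beta_D(g;M)$ the infimum of $u(q)-v(p)$, over decompositions of degree at most $D$. Then
$$2\beta_D(g;M)=g(p)+g(q)+V_D(g;M).\tag{3}$$
Neither quantity increases when $M$ is replaced by a subbox. A *chain* is a finite sequence $x^0\le x^1\le\dots\le x^N$. The following is essentially the classical Jordan decomposition (compare [2]).

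**Lemma 1.** *$V_\infty(g;M)$ is the supremum of $\sum_k|g(x^k)-g(x^{k-1})|$ over chains from $p$ to $q$. It is also the infimum of the spreads of polynomial decompositions.*

*Proof.* On each step of a chain the increment of $u+v$ is at least the absolute increment of $g$. So every spread is at least the supremum.

Conversely, let $w(x)$ be the same supremum over chains from $p$ to $x$. Then $u=(w+g)/2$ and $v=(w-g)/2$ are increasing. The tensor product Bernstein operators $B_N$ on $M$ preserve monotonicity and values at the vertices, and $B_Ng\to g$ in $C^1$. Hence for suitable $\eta_N\to0$ the polynomials
$$B_Nu+(g-B_Ng)+\eta_N\textstyle\sum_i x_i,\qquad B_Nv+\eta_N\sum_i x_i$$
form a decomposition of $g$, and its spread tends to $w(q)$. □

We now recall what is needed of the SIT algorithm [14, Section 6]. It keeps a list of boxes and a level $\gamma$. This level is $f(\bar x)-\varepsilon$ if a feasible incumbent $\bar x$ is known, and $f(\mathbf 1)$ otherwise.

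- *Reducing.* From each new box at most $2n$ slabs adjacent to its facets are cut off. Each slab is excluded either by (1), applied to some $g_j$, or by the condition $f\le\gamma$ [14, Lemma 1].
- *Bounding.* The reduced box $[p,q]$ receives the bound $\min_j\{u_j(q)-v_j(p)\}$. Boxes with a negative bound, or with $f(p)$ above the current $\gamma$, are deleted.
- *Branching.* An iteration selects a box with the largest bound. If there is none, or if that bound is below $\varepsilon$, the algorithm stops. Otherwise a point $x$ of the box with $f(x)\le\gamma$ is tested. If all $g_j(x)>0$, the incumbent is updated and $\gamma$ falls by at least $\varepsilon$. The box is then split in two.

Decompositions may be chosen anew whenever a box is created or reduced. For upper bounds we bisect a longest side. For lower bounds we allow any splitting rule and any initial incumbent. We also allow the refined bounds of [14, Lemma 2 and Remark 2], which cover the relevant part of a box by $n$ subboxes, possibly reduce these, and apply (1) to each.

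## 3 Decompositions of Small Spread

Let $\deg g\le d$ and $|g|\le1$ on $[-1,1]^n$. For $x,y^1,\dots,y^s$ in this cube and $s\le d$, the polynomial $g(t_0x+\sum_it_iy^i)$ is bounded by $1$ on $\{\sum_{i\ge0}|t_i|\le1\}$. Its coefficients are therefore bounded in terms of $d$, and so
$$|\nabla^sg(x)[y^1,\dots,y^s]|\le C.\tag{4}$$
Let $M=[p,q]\subset[-1,1]^n$ have all sides at most $\delta$. Parametrizing $M$ coordinatewise by $x\in[0,1]^n$ turns $g$ into
$$g(p)+\sum_{s=1}^dG_s(x,\dots,x).\tag{5}$$
Here $G_s$ is a symmetric $s$-linear form, and by (4) we have $|G_s|\le C\delta^s$ when all its arguments lie in $[-1,1]^n$.

### 3.1 Constraints of Any Fixed Degree

The next proof applies, in each argument of a multilinear form, the dyadic argument familiar from triangular truncation of matrices [7].

**Lemma 2.** *For $g$ and $M$ as above, $V_\infty(g;M)\le C\big(\delta+\delta^d(\ln n)^{d-1}\big)$.*

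*Proof.* The quantity $V_\infty$ is subadditive, and $\delta^s(\ln n)^{s-1}$ is largest at $s=1$ or $s=d$. By (5) it thus suffices to prove
$$V_\infty(\varphi;[0,1]^n)\le C(\ln n)^{s-1}$$
for $\varphi(x)=G(x,\dots,x)$, where $G$ is symmetric, $s$-linear, and bounded by $1$ on arguments from $[-1,1]^n$.

Join the points of a chain from $0$ to $\mathbf 1$ by segments. The resulting path has $\ell_1$-length $n$. Cut it into $N=2^L$ pieces of equal length, where $n^2\le N<2n^2$. Let $\Delta^k\ge0$ be the increment over piece $k$, for $0\le k<N$, and put $z^k=\sum_{j<k}\Delta^j$.

On piece $k$ each $\partial_i\varphi$ differs from $\partial_i\varphi(z^k)$ by at most $Cn/N$. So the sum in Lemma 1 is at most
$$C+\sum_{k,i}\Delta_i^k|\partial_i\varphi(z^k)|=C+s\sum_kG(\tilde\Delta^k,z^k,\dots,z^k),\tag{6}$$
where $\tilde\Delta^k$ is $\Delta^k$ with the signs of some coordinates changed.

The set $\{0,\dots,k-1\}$ is a disjoint union of dyadic intervals $I(k,l)$, with at most one of each length $2^l$, $0\le l<L$. Write $\Delta^I=\sum_{j\in I}\Delta^j$. The last sum in (6) splits into $L^{s-1}$ sums
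$$\sum_kG\big(\tilde\Delta^k,\Delta^{I(k,l_1)},\dots,\Delta^{I(k,l_{s-1})}\big),\tag{7}$$
each taken over those $k$ for which the intervals exist. Choose independent random signs $\chi_{t,I}$ and put
$$Y_0=\sum_k\Big(\prod_{t=1}^{s-1}\chi_{t,I(k,l_t)}\Big)\tilde\Delta^k,\qquad Y_t=\sum_{I\text{ dyadic},\ |I|=2^{l_t}}\chi_{t,I}\Delta^I,$$
with $k$ ranging as in (7). Since $\sum_{k<N}\Delta^k=\mathbf 1$, these vectors lie in $[-1,1]^n$. The sum (7) equals $\mathbb E\,G(Y_0,\dots,Y_{s-1})$ and is therefore at most $1$. □

### 3.2 Quadratic Constraints

For quadratics there is an explicit construction, which also controls the degree.

**Lemma 3.** *If $d=2$, then for every integer $D\ge2$ the construction below gives a decomposition of $g$ on $M$ of degree at most $D$ and spread at most $C(\delta+\delta^2Dn^{1/D})$, with $C$ absolute.*

*Proof.* Write (5) as $g(p)+\ell^Tx+x^TAx$. Splitting the linear part by sign contributes $\|\ell\|_1\le C\delta$ to the spread. We may assume $A\ne0$.

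Let $a=\max\{|y^TAz|: y,z\in[-1,1]^n\}\le C\delta^2$. By Grothendieck's theorem [11] there are probability vectors $\mu,\nu$ such that, for all $y,z$,
$$|y^TAz|\le2a\Big(\sum\mu_iy_i^2\Big)^{1/2}\Big(\sum\nu_iz_i^2\Big)^{1/2}.$$
Hence the semidefinite program
$$\min\{\operatorname{tr}\Lambda\mid\Lambda\text{ diagonal},\ -\Lambda\preceq A\preceq\Lambda\}\tag{8}$$
has value at most $2a$. Take a feasible solution within a factor $2$ of the optimum and add $(\operatorname{tr}\Lambda/n)I$ to it. The result $\Lambda=\operatorname{diag}(\lambda_i)$ is feasible, with
$$\tau:=\operatorname{tr}\Lambda\le C\delta^2,\qquad\lambda_i\ge\tau/(2n).$$

For the inner product $\langle y,z\rangle=y^T\Lambda z$, both $S=\Lambda^{-1}A$ and $X=\operatorname{diag}(x)$, $x\in[0,1]^n$, are self-adjoint contractions. Define
$$y^k=(SX)^k\mathbf 1,\qquad w_k(x)=\langle\mathbf 1,X(SX)^k\mathbf 1\rangle\qquad(k\ge0).$$
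Then $w_k$ is a form of degree $k+1$, and $w_1(x)=x^TAx$. Since $\langle\mathbf 1,\mathbf 1\rangle=\tau$, we have $|w_k|\le\tau$ and $(y_i^k)^2\le2n$. Differentiating each factor $X$ in turn gives
$$\partial_iw_k=\lambda_i\sum_{j=0}^ky_i^jy_i^{k-j}.$$

Put $\rho=\frac14(2n)^{-1/D}$ and $F_t=w_0+\sum_{k=0}^{D-1}t^kw_k$. For $|t|\le\rho$,
$$\frac{\partial_iF_t}{\lambda_i}=1+\Big(\sum_{k\ge0}t^ky_i^k\Big)^2-\sum_{k\ge D}t^k\sum_{j=0}^ky_i^jy_i^{k-j}\ \ge\ 1-\sum_{k\ge2}(k+1)4^{-k}>0 .$$
So $F_t$ is increasing on $[0,1]^n$ and has degree at most $D$ in $x$. Moreover $F_t(0)=0$ and $F_t(\mathbf 1)\le3\tau$.

We use M. Riesz's interpolation formula [16, Chapter X]. Every trigonometric polynomial $\psi$ of degree at most $D$ satisfies
$$\psi'(0)=\sum_{l=1}^{2D}(-1)^{l-1}\omega_l\psi(\theta_l),\qquad\theta_l=\frac{(2l-1)\pi}{2D},\quad\omega_l=\frac1{4D\sin^2(\theta_l/2)},$$
and $\sum\omega_l=D$. Applied to $\psi(\theta)=F_{\rho\sin\theta}(x)$, it gives
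$$x^TAx=\frac1\rho\sum_{l\text{ odd}}\omega_lF_{\rho\sin\theta_l}(x)-\frac1\rho\sum_{l\text{ even}}\omega_lF_{\rho\sin\theta_l}(x).\tag{9}$$
This is a decomposition of spread at most $3\tau D/\rho$. □

**Remark 1.** For $x>0$ the full series $\sum t^kw_k$ equals $\langle\mathbf 1,(X^{-1}-tS)^{-1}\mathbf 1\rangle$. It is increasing in $x$ because inversion reverses the order of positive definite operators, and this is the idea behind the construction. Once (8) has been solved approximately, evaluating (9) takes $O(D)$ matrix-vector products.

### 3.3 The Number of Iterations

**Proposition 1.** (i) *For every problem in $\mathcal Q(n,d)$, polynomial decompositions can be chosen on the boxes so that the SIT algorithm stops within $(C\Phi)^n$ iterations.*

(ii) *For every problem in $\mathcal Q(n,2)$ and every $D\ge2$, the algorithm with the decompositions of Lemma 3 stops within*
$$\Big[C\Big(\varepsilon^{-1}+\sqrt{Dn^{1/D}/\varepsilon}\Big)\Big]^n$$
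*iterations. For $D=\lceil\ln n\rceil$ this is at most $(C\Phi)^n$.*

*Proof.* In case (i) take $\delta=c/\Phi$, and in case (ii) take $\delta=c/(\varepsilon^{-1}+\sqrt{Dn^{1/D}/\varepsilon})$. Call a box *small* if all its sides are at most $\delta$. By Lemmas 1–3, for $c$ small enough the decompositions on small boxes can be given spread less than $\varepsilon$.

Suppose that a small box is selected and the algorithm does not stop. For every $x$ in the box and every $j$,
$$g_j(x)=[u_j(q)-v_j(p)]-[u_j(q)-u_j(x)]-[v_j(x)-v_j(p)]>\varepsilon-\varepsilon=0.$$
So $\gamma$ falls by at least $\varepsilon$. This can happen at most $2/\varepsilon+1$ times.

Along one branch of the tree, a given coordinate is bisected at most $\lceil\log_2(2/\delta)\rceil$ times while its side exceeds $\delta$. A box that is not small therefore has depth less than $n\lceil\log_2(2/\delta)\rceil$. There are at most $(4/\delta)^n$ such boxes. Adding the two counts proves both assertions. □

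## 4 A Lower Bound for All Decompositions

Our examples have a common form. Let $G$ be a polynomial in $n-1$ variables with $G(0)=0$ and $|G|\le1/2$ on the cube. Consider
$$\min\Big\{t\ \Big|\ \tfrac12(t+G(z))\ge0,\ \ \tfrac12(t-G(z))\ge0,\ \ (z,t)\in[-1,1]^n\Big\}.\tag{Q$_G$}$$
The optimal value is $0$. The feasible set is the closure of its strictly feasible interior points, so the problem is regular in the sense of [14].

**Lemma 4.** *Suppose that the SIT algorithm, using decompositions of degree at most $D\le\infty$, stops on* (Q$_G$) *after $K\ge1$ iterations. Then $[-1,1]^{n-1}$ is covered by at most $Cn^2K$ subboxes $M$, each satisfying*
$$\beta_D(G;M)<4\varepsilon\quad\text{or}\quad\beta_D(-G;M)<4\varepsilon.\tag{10}$$

*Proof.* At all times $\gamma\ge-\varepsilon$, so no point of the slice $t=-2\varepsilon$ is ever excluded because of the objective. Each such point therefore lies in a slab excluded by a constraint, in a deleted box, or in a box remaining at termination.

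By continuity, the bound (1) for the excluding constraint is at most $0$ on the closure of such a slab. Deleted and remaining boxes that meet the slice have bound less than $\varepsilon$. If this is a refined bound, we replace the box by its $n$ reduced subboxes and the slabs cut from them.

The run creates at most $2K+1$ boxes. So the slice is covered by $Cn^2K$ boxes, on each of which one of the two constraints has $\beta_D<\varepsilon$. On the slice the constraints are $-\varepsilon\pm G/2$, which gives (10). □

### 4.1 A Polynomial with Large Spread

Put $r=d-1$ and $m=m_0^2$, where $m_0\ge2$ is an integer. Let $H$ be the $m\times m$ matrix with zero diagonal and $H_{kj}=1/(k-j)$ for $k\ne j$, the standard extremal example for triangular truncation [7]. By a theorem of M. Riesz (see [3]), its operator norm on $\ell_{2r}$ is bounded independently of $m$. By Hölder's inequality there is thus a constant $\kappa=\kappa(d)>0$ such that
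$$h(x,y)=\frac\kappa m\sum_{k=1}^my_k\,(Hx)_k^{\,r}$$
satisfies $|h|\le1/2$ on $[-1,1]^{2m}$.

The *ascent* of a function along a chain is the sum of its positive increments. Call a chain *simple* if each step changes one coordinate and no coordinate changes twice.

**Lemma 5.** *Let $\zeta=(\xi,\eta)\in[0,1]^{2m}$ and $\Psi(\zeta)=\prod_k\eta_k\xi_k^r$. There are simple chains from $0$ to $\zeta$ and from $-\zeta$ to $0$ along each of which $h$ has ascent at least*
$$c(\ln m)^r\,\Psi(\zeta)^{1/(m-m_0)}.$$

*Proof.* Starting from $0$, raise the coordinates in the order $y_1,x_1,y_2,x_2,\dots$. Raising $y_k$ increases $h$ by
$$\frac\kappa m\,\eta_k\Big(\sum_{j<k}\frac{\xi_j}{k-j}\Big)^r.$$
Let $L=\sum_{s=1}^{m_0}1/s\ge\frac12\ln m$. For $k>m_0$, the weighted arithmetic-geometric mean inequality bounds the inner sum below by $L\prod_{s\le m_0}\xi_{k-s}^{1/(sL)}$. Applying the unweighted inequality over $k>m_0$, we find that the ascent is at least
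$$\frac\kappa2L^r\Big(\prod_{k>m_0}\eta_k\prod_{s\le m_0}\xi_{k-s}^{r/(sL)}\Big)^{1/(m-m_0)}.$$
Each $\xi_j$ has total exponent at most $r$ in the product. As all coordinates lie in $[0,1]$, the product is at least $\Psi(\zeta)$.

For the second chain, let $x^*$ denote $x$ with its coordinates reversed. Since $H(-x^*)=(Hx)^*$, the order-reversing map $(x,y)\mapsto(-x^*,-y^*)$ changes the sign of $h$. Apply it to the chain just constructed for $(\xi^*,\eta^*)$, and read the image backwards. This gives a chain from $-\zeta$ to $0$ with the same increments, and $\Psi(\xi^*,\eta^*)=\Psi(\zeta)$. □

### 4.2 Counting the Boxes

Lemma 5 concerns boxes that contain the origin. We shall replace each variable of $h$ by an average of many variables, so that the origin becomes a set of nearly full dimension. The next lemma measures how much of such a set one box can hold.

**Lemma 6.** *Let $b\ge1$, and let $Z$ be uniformly distributed on $\{z\in[-1,1]^{b+1}\mid\sum z_i=0\}$. If the coordinates of $q$ have average $\theta\ge0$, then*
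$$\mathbb P(Z\le q)=\mathbb P(Z\ge-q)\le(e\theta)^b.$$

*Proof.* Use the first $b$ coordinates as parameters. The sum of $b$ independent uniform variables on $[-1,1]$ has a symmetric unimodal density on $[-b,b]$. Hence the section has volume at least $2^b/b\ge1$. The set $\{z\le q,\ \sum z_i=0\}$ is a simplex of volume $((b+1)\theta)^b/b!\le(e\theta)^b$. Finally, $Z$ and $-Z$ have the same law. □

**Proposition 2.** *Let $d\ge2$, $n\ge n_0(d)$ and $2^{-n}\le\varepsilon\le1/2$. There is a problem* (Q$_G$) *in $\mathcal Q(n,d)$ on which the SIT algorithm needs at least $(c\Phi)^n$ iterations, for every choice of decompositions and of the splitting rule.*

*Proof.* By Lemma 4 it is enough to show that every cover by boxes satisfying (10), with $D=\infty$, has at least $(c\Phi)^n$ members.

(a) Suppose first that $\varepsilon\ge1/\ln n$, so that the second term of (2) is the larger. Put
$$m_0=\lfloor n^{1/4}\rfloor,\qquad m=m_0^2,\qquad b=\Big\lfloor\frac1d\Big(\frac{n-1}m-2\Big)\Big\rfloor .$$
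Among the $n-1$ variables choose disjoint groups, one of size $rb+1$ for each $x_k$ and one of size $b+1$ for each $y_k$. Let $\pi(z)\in[-1,1]^{2m}$ be the vector of group averages, and set $G=h\circ\pi$.

Let $Z$ have the law of Lemma 6 on each group, independently, with unused coordinates equal to $0$. Then $\pi(Z)=0$.

Let $M=[p,q]$ satisfy (10) and contain a point $z$ with $\pi(z)=0$. If $G=u-v$ is a decomposition on $M$, then $u(z)=v(z)$, and so
$$u(q)-v(p)\ge u(q)-u(z).$$
The right side is at least the ascent of $G$ along any chain in $[z,q]$. Raising whole groups from $z$ to $q$, one at a time, reproduces the first chain of Lemma 5 with $\zeta=\pi(q)$.

Similarly, if $-G=u-v$, then $u(q)-v(p)\ge v(z)-v(p)$. This is at least the ascent of $G$ along any chain in $[p,z]$. Here we use the second chain of Lemma 5, with $\zeta=-\pi(p)$.

By (10), one of these two vectors $\zeta$ therefore satisfies
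$$\Psi(\zeta)\le\big(C\varepsilon/(\ln n)^r\big)^{m-m_0}.$$
Applying Lemma 6 to every group gives
$$\mathbb P(Z\in M)\le e^n\Psi(\zeta)^b\le e^n\big(C\varepsilon/(\ln n)^r\big)^{(m-m_0)b}.$$
Now $(m-m_0)b=n/d-O(n^{3/4})$ and $(\ln n)^r/\varepsilon\le(\ln n)^d$. Replacing the exponent by $n/d$ thus costs only a factor $e^{o(n)}$. We obtain $\mathbb P(Z\in M)\le(C/\Phi)^n$, as required.

(b) Suppose that $\varepsilon<1/\ln n$, so that $\Phi\le2/\varepsilon$. Let $G$ be half the average of all $n-1$ variables, and apply Lemma 6 with $b=n-2$. By (1) and (10), either $q$ or $-p$ has average less than $8\varepsilon$. Hence
$$\mathbb P(Z\in M)\le(8e\varepsilon)^{n-2}\le(32e\varepsilon)^n,$$
where the last step uses $\varepsilon\ge2^{-n}$. □

**Remark 2.** By (4), $g(p)+C\delta$ is a valid bound on a box with sides at most $\delta$. With this Lipschitz bound, the proof of Proposition 1 gives $(C/\varepsilon)^n$ iterations. The best d.m. bounds give the same estimate when $\varepsilon=O(1/\ln n)$. For fixed $\varepsilon$, however, their worst case is larger by a factor of at least $(c\ln n)^{(1-1/d)n}$.

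## 5 A Lower Bound for Decompositions of Fixed Degree

Fix $D\ge2$ and let $n$ be large. Take the symmetric Sylvester–Hadamard matrix of order $N$, where $n\le N<2n$. Let $U$ be a principal $n\times n$ submatrix of it, divided by $\sqrt N$. Then $U$ has operator norm at most $1$ and entries $\pm N^{-1/2}$. The quadratic
$$g_U(x)=x^TUx/n$$
is bounded by $1$ on the cube.

On $[0,1]^n$, sorting the monomials of $g_U$ by sign gives spread at least $\sqrt{n/2}$, whereas Lemma 3 with $D=\lceil\ln n\rceil$ gives $O(\ln n)$. We shall show that for fixed $D$ a power of $n$ cannot be avoided.

The argument uses the fact that all partial derivatives of $u+v$ are nonnegative and come from a single polynomial. If one derivative has a large coefficient of a certain kind, nonnegativity forces a large coefficient of higher degree. By symmetry of mixed derivatives, that coefficient reappears in other derivatives, and the process cannot end within degree $D$.

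Let $J\subset\{1,\dots,n\}$ with $|J|\ge n/2$. In Sections 5.1 and 5.2 all indices range over $J$. Put
$$\sigma=n^{-1/2},\qquad R=n^{1/(6(D-1))},\qquad B=n^{1/(12D(D-1))},$$
so that $R^{3(D-1)}\sigma=1$ and $R/B^2=n^{1/(6D)}$.

### 5.1 Tree Tensors

We write $\|T\|$ for the Euclidean norm of a tensor. A *flattening* of $T$ is the matrix obtained by dividing its index positions into two nonempty sets. Call $T$ *diffuse* if $\|T\|\le1$, its entries are at most $\sigma$ in absolute value, and all its flattenings have operator norm at most $\sigma$.

For a tree $\tau$, let $U_\tau$ be the tensor with one index $i_a$ for each vertex $a$, and with entries $\prod_{ab\in E(\tau)}U_{i_ai_b}$. The next estimate is of the same kind as those in [9].

**Lemma 7.** *Let $o$ be a leaf of a tree $\tau$ with at least one edge. The tensor obtained from $U_\tau$ by fixing $i_o=j$ is diffuse.*

*Proof.* The bound on the entries is clear. The rows of $U$ have norm at most $1$, so summing squares from the other leaves towards $o$ bounds the Euclidean norm by $1$.

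We claim that every flattening of every $U_{\tau'}$ has operator norm at most $1$. Start with an edge joining a row vertex to a column vertex. Its matrix is a submatrix of $U$. Attach the remaining vertices one at a time. By transposition we may assume that the new vertex is a row vertex, with index $i$, and that it is attached to a vertex with index $i'$.

The old matrix $A$ is then replaced by the vertical stack of the blocks $E_iA$, or of the blocks $AE_i$, where $E_i$ is diagonal with entries $U_{ii'}$. Since $\sum_iE_i^2\preceq I$, the norm does not increase. This proves the claim.

A flattening of the tensor in the lemma is a flattening of $U_{\tau-o}$ multiplied by a diagonal matrix with entries $U_{ji'}$. Its norm is therefore at most $\sigma$. □

### 5.2 An Inequality for Nonnegative Polynomials

Let $X$ be a standard Gaussian vector in $\mathbb R^J$. We write $\mathbb E\varphi$ and $\|\varphi\|_2$ for the mean and the $L^2$ norm of $\varphi(X)$. For a tensor $T$ of order $k$, define the Wick polynomial
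$$I_k(T)=\sum T_{i_1\dots i_k}:\!X_{i_1}\cdots X_{i_k}\!:\ .$$
We use three standard facts [6, Chapters 3 and 5].

(G1) For every polynomial $\varphi$, $\mathbb E[\varphi I_k(T)]=\langle\mathbb E\nabla^k\varphi,T\rangle$. Also $\|I_k(T)\|_2\le\sqrt{k!}\,\|T\|$, and consequently $\|\mathbb E\nabla^k\varphi\|\le\sqrt{k!}\,\|\varphi\|_2$.

(G2) A product of Wick monomials is a sum over the partial matchings of their factors in which matched factors belong to different monomials. Each matched pair contributes a Kronecker delta, and the unmatched factors form one Wick monomial.

(G3) On polynomials of degree at most $D$, all $L^s$ norms with $1\le s<\infty$ are equivalent, with constants independent of the dimension.

Wick polynomials of tensors with small contractions behave like new Gaussian coordinates, as in the theorem of Nualart and Peccati [10]. The next lemma shifts such a coordinate by a power of $n$.

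**Lemma 8.** *Let $\varphi$ have degree at most $D-1$ and be nonnegative on $[-B,B]^J$. Let $T$ be diffuse of order $k$, where $1\le k\le D-1$, and let $|\alpha|\le R^k$. Then $\|\varphi\|_2\le C\,\mathbb E\varphi$ and*
$$\sum_{l\ge1}\frac{\alpha^l}{l!}\big\langle\mathbb E\nabla^{lk}\varphi,\,T^{\otimes l}\big\rangle\ge-C\,\mathbb E\varphi.\tag{11}$$

*Proof.* Put $P_i=I_{k-1}(T(i,\cdot))$ and $Y=X+\alpha P$. Since $\|T(i,\cdot)\|\le\sigma$ and $|\alpha|\sigma\le1$, each $Y_i$ is a polynomial in $X$ of degree at most $D$ with $L^2$ norm at most $C$. By (G3) and a union bound, the event
$$\mathcal E=\{Y\notin[-B/2,B/2]^J\}$$
has probability decaying faster than any power of $n$.

The expansion of $\varphi$ in orthonormal Hermite polynomials has at most $(n+1)^D$ terms, with coefficients at most $\|\varphi\|_2$. Each of these Hermite polynomials, evaluated at $Y$, has $L^2$ norm at most $C$, by Hölder's inequality and (G3). The Cauchy–Schwarz inequality now gives
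$$\mathbb E\big[|\varphi(Y)|\,1_{\mathcal E}\big]\le o(1)\|\varphi\|_2,\tag{12}$$
uniformly in $\varphi$, $T$ and $\alpha$. Taking $\alpha=0$ and using (G3), we get
$$\|\varphi\|_2\le C\,\mathbb E|\varphi|\le C\,\mathbb E\varphi+o(1)\|\varphi\|_2 .$$
This proves the first assertion. Together with (12), it also shows that $\mathbb E\varphi(Y)\ge-\mathbb E\varphi$.

By Taylor's formula, (G2) and (G1),
$$\mathbb E\varphi(Y)=\sum_{l=0}^{D-1}\frac{\alpha^l}{l!}\,\mathbb E\,\nabla^l\varphi(X)[P,\dots,P]=\sum_{l=0}^{D-1}\frac{\alpha^l}{l!}\sum_\pi\big\langle\mathbb E\nabla^{lk-2|\pi|}\varphi,\,(T^{\otimes l})_\pi\big\rangle .$$
Here $\pi$ runs over the partial matchings of index positions from different copies of $T$ that leave the first position of every copy unmatched, and $(T^{\otimes l})_\pi$ is the corresponding contraction. The empty matchings give $\mathbb E\varphi$ plus the left side of (11). The number of other terms is bounded in terms of $D$, so it remains to bound each of them by $C\|\varphi\|_2$.

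Let $\pi$ be nonempty, and suppose that it leaves $s$ copies untouched. The term vanishes unless $sk\le D-1$. The other $l-s\ge2$ copies form connected clusters, each of size at least $2$.

A cluster of $h$ copies has norm at most $\sigma^{h-1}\le\sigma^{h/2}$. To see this, order the copies so that each one after the first is joined to an earlier one, and contract them in that order. Each new copy has a position matched to an earlier copy, while its first position is unmatched. It therefore acts through a flattening of $T$, which has norm at most $\sigma$.

Since $R^k\sigma^{1/2}\le1$, the term is in absolute value at most
$$C\|\varphi\|_2\,R^{ks}(R^k\sigma^{1/2})^{l-s}\le C\|\varphi\|_2\,R^{3(D-1)}\sigma=C\|\varphi\|_2.\qquad\square$$

### 5.3 The Spread and the Number of Iterations

**Lemma 9.** *If a box $M\subset[-1,1]^n$ has at least $n/2$ sides of length at least $2\delta>0$, then*
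$$V_D(g_U;M)\ge c\,\delta^2n^{1/(6D)}.$$

*Proof.* Let $J$ index these sides, and let $x^0$ be the center of $M$. Let $g_U=u-v$ be a decomposition of degree at most $D$. For $z\in\mathbb R^J$, extended by zeros, put
$$w(z)=\frac{nB^2}{2\delta^2}\,(u+v)\Big(x^0+\frac\delta Bz\Big),\qquad\varphi_j=\partial_jw .$$
Since $\partial_j(u+v)\ge|\partial_jg_U|$ on $M$ for $j\in J$, there are constants $b_j$ such that
$$\varphi_j(z)\ge|(Uz)_j+b_j|\qquad(z\in[-B,B]^J,\ j\in J).\tag{13}$$
In particular Lemma 8 applies to each $\varphi_j$. Put $\mu=\sum_{j\in J}\mathbb E\varphi_j$.

*Step 1: the tree coefficients are small.* For a tree $\tau$ with $k\ge1$ edges let
$$a(\tau)=\langle\mathbb E\nabla^{k+1}w,U_\tau\rangle .$$
By symmetry of derivatives this does not depend on the ordering of the vertices. It vanishes for $k\ge D$. Let $S$ be the largest value of $|a(\tau)|R^k$, and let $\tau$ attain it, with $k\le D-1$.

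Choose a leaf $o$ of $\tau$, and let $T_j$ be the tensor of Lemma 7. Then
$$\sum_{j\in J}\big\langle\mathbb E\nabla^{lk}\varphi_j,T_j^{\otimes l}\big\rangle=a(\tau^l),$$
where $\tau^l$ is the tree with $lk$ edges obtained by gluing $l$ copies of $\tau$ at $o$. Sum (11) over $j$, taking $\alpha=\pm R^k$ with $\alpha\,a(\tau)=-S$. This gives
$$S\le C\mu+\sum_{l\ge2}\frac S{l!}=C\mu+(e-2)S .$$
Since $e-2<1$, we conclude that $S\le C\mu$.

*Step 2: $\mu$ is large.* Let $U^j\in\mathbb R^J$ be column $j$ of $U$, restricted to $J$, and let $\tau_l$ be the star with $l$ edges. By Taylor's formula and Step 1,
$$\sum_{j\in J}\mathbb E\varphi_j(X\pm RU^j)=\mu+\sum_{l\ge1}\frac{(\pm R)^l}{l!}\,a(\tau_l)\le C\mu.\tag{14}$$
On the other hand, $(UU^j)_j=|J|/N\ge1/4$. When both points $X\pm RU^j$ lie in $[-B/2,B/2]^J$, inequality (13) gives
$$\varphi_j(X+RU^j)+\varphi_j(X-RU^j)\ge R/2.$$
This event has probability at least $1/2$. By (12) with $T=U^j$, the negative values of these two terms contribute at least $-\mathbb E\varphi_j$ to the expectation. Summing over $j$ and comparing with (14), we obtain $\mu\ge cnR$.

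*Step 3: the spread dominates $\mu$.* Let $\Delta=w(B\mathbf 1)-w(-B\mathbf 1)$. For $z\in[-B/2,B/2]^J$, the polynomial $t\mapsto w(z+t\mathbf 1)$ has degree at most $D$ and oscillation at most $\Delta$ on $|t|\le1/2$. Its derivative at $0$, which is $\sum_j\varphi_j(z)$, is therefore at most $C\Delta$. By (12) with $\alpha=0$, it follows that $\mu\le C\Delta+o(1)\mu$.

Thus $\Delta\ge cnR$. The spread of $(u,v)$ is at least $2\delta^2\Delta/(nB^2)\ge c\delta^2R/B^2$, as asserted. □

**Proposition 3.** *Let $D\ge2$, $n\ge n_0(D)$ and $0<\varepsilon\le1/2$. There is a problem* (Q$_G$) *in $\mathcal Q(n,2)$ on which the SIT algorithm needs at least*
$$\big(c\,n^{1/(24D)}\big)^n$$
*iterations, for every splitting rule and every choice of decompositions of degree at most $D$. Here $c$ depends only on $D$.*

*Proof.* Take $G=g_U/2$ in $n-1$ variables. Since $V_D(-G;M)=V_D(G;M)$, relation (3) shows that a box satisfying (10) has $V_D(G;M)\le8\varepsilon+1\le5$.

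By Lemma 9, more than half the sides of such a box are shorter than $Cn^{-1/(12D)}$. It therefore occupies at most a fraction $(Cn^{-1/(12D)})^{(n-1)/2}$ of the volume of the cube. Lemma 4 completes the proof. □

**Remark 3.** For fixed $D$ and $\varepsilon$, Propositions 1 and 3 place the best worst-case count on $\mathcal Q(n,2)$ between $c^nn^{n/(24D)}$ and $(C/\varepsilon)^nn^{n/(2D)}$. Likewise, by Lemmas 3 and 9, the largest value of $V_D(g;[-1,1]^n)$ over quadratics with $|g|\le1$ lies between $cn^{1/(6D)}$ and $Cn^{1/D}$.

## 6 Conclusion

For constraints of fixed degree $d\ge2$, large $n$ and $2^{-n}\le\varepsilon\le1/2$, we have determined up to a factor $C^n$ the worst-case number of SIT iterations attainable by choosing d.m. decompositions box by box. For quadratic constraints, formula (9) attains this order, and at fixed tolerance no decompositions of bounded degree do.

The lower bounds concern inequality (1), applied to the given constraints in the given variables. They do not cover lifted formulations, the mixed monotonic bounds of [8], or the use of convexity suggested in [14, Remark 3]. They show that something beyond (1) is needed to reach $2^{O(n)}$ iterations at fixed tolerance.

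We have not determined the exact exponent for a given $D$. Nor do we know whether one decomposition, fixed on the initial box, can match Proposition 1.

## References

[1] A.A. Ahmadi and G. Hall, DC decomposition of nonconvex polynomials with algebraic techniques, *Math. Program.* 169 (2018) 69–94.

[2] R.J. Aumann and L.S. Shapley, *Values of Non-Atomic Games*, Princeton University Press, Princeton, 1974.

[3] R. Bañuelos and M. Kwaśnicki, On the $\ell^p$-norm of the discrete Hilbert transform, *Duke Math. J.* 168 (2019) 471–504.

[4] K. Bérczi, B. Gehér, A. Imolay, L. Lovász and T. Schwarcz, Monotonic decompositions of submodular set functions, arXiv:2406.04728.

[5] K. Du and R.B. Kearfott, The cluster problem in multivariate global optimization, *J. Global Optim.* 5 (1994) 253–265.

[6] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, 1997.

[7] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970) 43–68.

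[8] B. Matthiesen, C. Hellings, E.A. Jorswieck and W. Utschick, Mixed monotonic programming for fast global optimization, *IEEE Trans. Signal Process.* 68 (2020) 2529–2544.

[9] J.A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, *J. Funct. Anal.* 262 (2012) 2272–2288.

[10] D. Nualart and G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, *Ann. Probab.* 33 (2005) 177–193.

[11] G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* 49 (2012) 237–323.

[12] A.M. Tahir, On the mixed monotonicity of polynomial functions, arXiv:2312.15517.

[13] H. Tuy, Monotonic optimization: problems and solution approaches, *SIAM J. Optim.* 11 (2000) 464–494.

[14] H. Tuy, Polynomial optimization: a robust approach, *Pacific J. Optim.* 1 (2005) 357–373.

[15] A. Wechsung, S.D. Schaber and P.I. Barton, The cluster problem revisited, *J. Global Optim.* 58 (2014) 429–438.

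[16] A. Zygmund, *Trigonometric Series*, Vol. II, 2nd ed., Cambridge University Press, Cambridge, 1959.
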